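# The Minimax Price of Weighting Graphs in Embedding Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Embedding learning predicts labels attached to $N$ unstructured items under a quadratic constraint built from $D$ relational graphs. Its existing theory fixes the weights of the graphs in advance. We determine what it costs to learn them. Consider regression with standard Gaussian noise and $n$ labels spread evenly over the items. Let $D\ge2$ be fixed, and let the effective dimension under the right weights be at most $k$, where $D\le k=o(\log N)$. For the worst collection of graphs, the minimax regret is $\{2(D-1)+o(1)\}\log N/n$, and locally linear embedding losses attain this value. If the graph matrices commute, the sharp constant drops to $2\lfloor D/2\rfloor$. The extremal matrices are severely ill-conditioned. For polynomially conditioned matrices whose null space is the constants, and $k=o(\log\log N)$, the answer is $\{2(D-1)+o(1)\}\log\log N/n$. The general upper bound comes from a finite dictionary of spectral embeddings whose size is bounded in terms of $N$ and $D$ alone. In classification with a known marginal, bounded noise, a unit margin, bounded effective dimension and $N\ge Dn$, the worst-case regret has order $\min\{1,D\log(N/D)/n\}$.

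**KEYWORDS:** Adaptation; Graph Laplacian; Locally linear embedding; Minimax lower bound; Multiple smoothing parameters

## 1. Introduction

Words, documents and proteins usually come with several kinds of side information. Two words, for example, may be linked by meaning, by syntax or by co-occurrence. Dai, Shen, and Wang (2022) represent $D$ such sources by matrices $Q^{(1)},\dots,Q^{(D)}$. They fit an embedding and a predictor jointly, under a constraint defined by the sum of these matrices. Their error bounds depend on an effective dimension, which counts the small eigenvalues of the sum. When it is bounded, they obtain for linear predictors essentially the rate available with a known embedding.

Their article ends by asking how the embedding loss should be chosen for a given task. The most immediate choice is a weight for each source, and it can matter greatly. One irrelevant source can raise the effective dimension from two to the number $N$ of items (Section 2.1). One would therefore like to improve their bound to the best bound over all weightings. We show how far such an improvement can go.

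The closest result is due to Bellec and Yang (2020). In Gaussian regression, they show that tuning one quadratic penalty adds only $O(1/n)$ to the risk. Choosing among $q$ penalty matrices adds $O\{(1+\log q)/n\}$. Mixtures of two matrices already form a continuum, so this leaves the cost of weighting open. Section 5 discusses other work on tuning several hyperparameters. We know of no earlier sharp constant for this problem.

Our main result is that, in the worst case, every source after the first costs $2\log N/n$. Commuting sources are cheaper: every *pair* costs $2\log N/n$. The reason is geometric. For commuting matrices, the set of weights $\{w:\sum_dw_dQ^{(d)}\succeq I\}$ is a polyhedron with at most $N$ facets, and so it has $O(N^{\lfloor D/2\rfloor})$ faces. In general it is a spectrahedron. We construct examples in which varying the weights exposes $N^{D-1-o(1)}$ nearly orthogonal directions of low energy. A matching upper bound follows from indexing a weighting by the degrees of freedom that each source removes. Table 1 collects the regression results.

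**Table 1.** Worst-case minimax regret, multiplied by $n$.

| Sources | Value | Result |
|---|---|---|
| Any, with known weights | at most $2k$ | Section 2.1 |
| Any, or locally linear embedding | $\sim2(D-1)\log N$ | Theorem 2 |
| Commuting | $\sim2\lfloor D/2\rfloor\log N$ | Theorem 3 |
| Graph Laplacians | between the preceding two | Theorems 2, 3 |
| Polynomially conditioned | $\sim2(D-1)\log\log N$ | Theorem 4 |

NOTE: The design is balanced, the noise is standard Gaussian, $D\ge2$ is fixed, and $D\le k=o(\log N)$. The last row requires $k=o(\log\log N)$ and null spaces equal to the constants.

Section 2 sets up the model and constructs the dictionary. Section 3 gives the minimax theory for regression, and Section 4 treats classification. Section 5 relates the results to earlier work, and Section 6 concludes. All proofs are in the Appendix.

## 2. Weighted Embedding Losses

### 2.1. Model

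Let $\mathcal S$ be a set of $N$ items. Let $\mathbf Q=(Q^{(1)},\dots,Q^{(D)})$ be known symmetric positive semidefinite $N\times N$ matrices, called *sources*. For Laplacian eigenmaps, $Q^{(d)}$ is the Laplacian of an undirected graph with nonnegative edge weights. For locally linear embedding (LLE), $Q^{(d)}=(I-W^{(d)})^\top(I-W^{(d)})$. For $w\in[0,\infty)^D$ and an embedding matrix $X\in\mathbb R^{p\times N}$, put
$$Q_w=\sum_{d=1}^Dw_dQ^{(d)},\qquad U_w(X)=\tfrac12\operatorname{Tr}(XQ_wX^\top).$$
Dai, Shen, and Wang (2022) take all $w_d=1$.

A linear predictor gives the score vector $g=X^\top\beta$, which satisfies
$$g^\top Q_wg\le2\|\beta\|^2U_w(X),\tag{1}$$
with equality when $p=1$. Thus the scores allowed by $\|\beta\|^2\le J$ and $U_w(X)\le C$ form the ellipsoid $g^\top Q_wg\le2CJ$. For Laplacian sources, summing over edges shows that the same ellipsoid contains the scores of all $\sqrt J$-Lipschitz nonlinear predictors. We work directly with these ellipsoids and impose no sup-norm bound on $X$.

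**Definition 1 (Effective dimension).** $K(w)$ is the number of eigenvalues of $Q_w$ smaller than one.

This is the counterpart of $K^*$ in Dai, Shen, and Wang (2022). The eigenvalue threshold has been absorbed into the scale of $w$.

In regression we observe $y^i=g(s^i)+\xi_i$ for $i=1,\dots,n$. The errors are independent $N(0,1)$, and each item occurs $n/N$ times. The regret is $e(\hat g)=\|\hat g-g\|^2/N$. Put $\theta=(n/N)^{1/2}g$. The rescaled item averages are sufficient, and the problem becomes
$$z\sim N(\theta,I_N),\qquad n\,e(\hat g)=\|\hat\theta-\theta\|^2.$$

**Definition 2 (Minimax risk with unknown weights).** For an integer $k\ge1$, let
$$\Theta(\mathbf Q,k)=\bigcup_{w:\,K(w)\le k}\{\theta:\theta^\top Q_w\theta\le k\},\qquad R(\mathbf Q,k)=\inf_{\hat\theta}\sup_{\theta\in\Theta(\mathbf Q,k)}\mathbb E\|\hat\theta-\theta\|^2.$$

If a suitable $w$ is known, we may project $z$ on the eigenvectors of $Q_w$ with eigenvalue below one. The risk is at most $K(w)+\theta^\top Q_w\theta\le2k$. Whatever $R(\mathbf Q,k)$ adds to this is the price of not knowing $w$.

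To see why weights matter, split $\mathcal S$ into two halves, and let $g$ equal $1$ on one half and $-1$ on the other. Let $P_2$ average within halves and let $P_1$ average over $\mathcal S$. Both $Q^{(1)}=I-P_2$ and $Q^{(2)}=I-P_1$ are Laplacians. The weights $(1,0)$ give regret $2/n$. With equal weights, every ellipsoid containing $g$ contains the ball $\|h\|^2\le N/2$. The minimax regret on that ball has order $N/n$, the rate of the one-hot encoder.

### 2.2. A Finite Dictionary

By (1), the linear embedding learner with squared loss reduces, after rescaling $w$, to the smoother $A_wz$, where $A_w=(I+Q_w)^{-1}$. Define
$$\operatorname{df}(w)=\operatorname{Tr}A_w,\qquad m_d(w)=w_d\operatorname{Tr}(Q^{(d)}A_w).$$
Then $\operatorname{df}(w)+\sum_dm_d(w)=N$, so $m_d(w)$ measures the degrees of freedom removed by source $d$. A grid on the weights has a size that grows with the condition numbers of the sources. We instead round the numbers $m_d(w)$, which always lie in $[0,N]$.

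**Lemma 1.** For $a\in\{0,1,\dots\}^D$, let $\mathcal W_a=\{w:m_d(w)\ge a_d\text{ for all }d\}$. If $\mathcal W_a$ is nonempty, it has a coordinatewise least element $w^a$. For any $w$, the choice $a_d=\lfloor m_d(w)\rfloor$ gives
$$w^a\le w,\qquad A_{w^a}\succeq A_w,\qquad\operatorname{Tr}(A_{w^a}-A_w)<D.$$

Rounding therefore weakens the penalty on every signal at once, while adding fewer than $D$ degrees of freedom. There are $O(N^D)$ possible vectors $a$. Rescaling $w$ before rounding replaces one factor of $N$ by $\log N$.

**Lemma 2 (Dictionary).** For any sources, there is a family $\mathcal V$ of at most
$$M_{N,D}=D(\log_2N+2)\binom{N+D-1}{D-1}$$
subspaces of $\mathbb R^N$ with the following property. For every $w$, some $V\in\mathcal V$ satisfies
$$\dim V\le16K(w)+20D,\qquad\operatorname{dist}^2(\theta,V)\le24\,\theta^\top Q_w\theta\quad\text{for all }\theta.$$

Each subspace is spanned by the bottom eigenvectors of one weighted loss. It is thus a spectral embedding, computed without labels.

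## 3. Theory

Aggregating the dictionary gives an oracle inequality that needs no condition on the sources.

**Theorem 1.** For any sources and any $\tau\in(0,1)$, there is an estimator such that, for all $\theta\in\mathbb R^N$,
$$\mathbb E\|\hat\theta-\theta\|^2\le\inf_w\Big\{24\,\theta^\top Q_w\theta+\frac{16K(w)+20D}{\tau}\Big\}+\frac{2\log M_{N,D}}{1-\tau}.\tag{2}$$

The estimator requires no knowledge of $w$ or $k$. The last term dominates in the following regime, which includes bounded effective dimension.

**Assumption A.** $D\ge2$ is fixed, $N\to\infty$, and $D\le k=o(\log N)$.

**Theorem 2 (General sources).** Under Assumption A,
$$\sup_{\mathbf Q}R(\mathbf Q,k)=\{2(D-1)+o(1)\}\log N.$$
The same holds when the supremum is restricted to LLE sources in which every $W^{(d)}$ is nonnegative with unit row sums, self-weights being allowed.

**Theorem 3 (Commuting sources).** Under Assumption A,
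$$\sup_{\mathbf Q\text{ commuting}}R(\mathbf Q,k)=\{2\lfloor D/2\rfloor+o(1)\}\log N.$$
The right-hand side is also a lower bound for the supremum over graph Laplacians, not necessarily commuting.

For two sources, the constants agree and Laplacians attain them. A third source leaves the worst case unchanged to first order if the sources commute, and doubles it otherwise.

The constructions behind these theorems use weights on very many scales. The next result shows that ill-conditioning is necessary, and gives the price in its absence.

**Theorem 4 (Polynomial conditioning).** Suppose Assumption A holds with $k=o(\log\log N)$, and fix $\alpha>1$. Let $\mathcal Q_\alpha$ be the collections in which each source has null space equal to the constants, and the ratio of its largest to its smallest nonzero eigenvalue is at most $N^\alpha$. Then
$$\sup_{\mathbf Q\in\mathcal Q_\alpha}R(\mathbf Q,k)=\{2(D-1)+o(1)\}\log\log N.$$
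The same holds for the Laplacians in $\mathcal Q_\alpha$.

Up to absolute constants, $D$ and $k$ may also grow freely.

**Corollary 1.** Uniformly over $2\le D\le k\le N$,
$$\sup_{\mathbf Q}R(\mathbf Q,k)\asymp k+D\log(eN/D),$$
and graph Laplacians attain this order.

The benchmark in (2) is a risk bound. The lower bound also holds against the actual risk of the best-tuned embedding learner, with any leading constant.

**Corollary 2.** Fix $D\ge2$ and $L\ge1$. As $N\to\infty$, there are LLE sources for which every estimator satisfies
$$\sup_\theta\Big\{\mathbb E\|\hat\theta-\theta\|^2-L\inf_w\mathbb E\|A_wz-\theta\|^2\Big\}\ge\{2(D-1)-o(1)\}\log N.$$

Hence the cost-free tuning of Bellec and Yang (2020) fails as soon as two penalties are mixed.

## 4. Graph Embedding Classification

In classification, most items may never be labeled. Let $(s^i,y^i)$, $i=1,\dots,n$, be independent and identically distributed, with $y^i\in\{-1,1\}$. Let $\eta(s)=\mathbb P(Y=1\mid S=s)$, and let $e$ now denote excess misclassification probability. The marginal $\pi$ of $S$ is known and positive on $\mathcal S$. With $\Pi=\operatorname{diag}(\pi)$, let $K_\pi(w)$ count the eigenvalues of $\Pi^{-1/2}Q_w\Pi^{-1/2}$ below one.

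**Assumption B.** For some $\delta\in(0,1]$, $|2\eta(s)-1|\ge\delta$ for all $s$. Moreover, there are $w$ and $g$ with
$$K_\pi(w)\le k,\qquad g^\top Q_wg\le k/n,\qquad g(s)\operatorname{sign}\{2\eta(s)-1\}\ge1\ \text{ for all }s.$$

**Theorem 5.** Let $D\ge2$, $N\ge4D$, $n\ge4$ and $k\ge2$. There are absolute constants $c_1,c_2>0$ such that the following hold.

(a) For any sources and any $\pi$, there is a classifier whose expected regret under Assumption B is at most
$$c_1\frac{(k+D)\log n+D\log(N/D)}{n\delta}.$$
If $w$ is known, $c_1k\log n/(n\delta)$ is attainable.

(b) There are $D$ graph Laplacians and a marginal $\pi$ for which every classifier has expected regret at least
$$c_2\min\{1,D\log(N/D)/n\}$$
under some distribution satisfying Assumption B with $k=2$ and $\delta=1$.

For fixed $k$ and $\delta$ and $N\ge Dn$, the two parts determine the worst-case order, since the regret never exceeds one. With known weights the bound does not involve $N$. With unknown weights, two graphs on exponentially many items can make consistent learning impossible, even though the labels are noiseless and the effective dimension is two.

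## 5. Connections With Other Methods

### 5.1. Combining Graphs

Tsuda, Shin, and Schölkopf (2005) learn weights for several Laplacians in protein classification. Argyriou, Herbster, and Pontil (2005) instead combine their pseudoinverses, which are kernels. For convex combinations of kernels, margin bounds grow only logarithmically in $D$ (Cortes, Mohri, and Rostamizadeh 2010). Combining penalties behaves differently: Theorem 5(b) grows nearly linearly in $D$ with the effective dimension held at two. Kirichenko and van Zanten (2018) prove minimax lower bounds for a single known graph.

### 5.2. Tuning Several Hyperparameters

The smoothers generated by one penalty matrix are ordered, a property exploited by Kneip (1994) and Bellec and Yang (2020). Lemma 1 provides a substitute when the order is only partial. Feng and Simon (2020) bound the cost of validation with several hyperparameters, assuming that the fit is Lipschitz in them. Theorem 1 needs no such assumption. Balcan and Sharma (2021) and Nguyen and Nguyen (2026) give complexity bounds for tuning from a sample of problem instances. Our bounds concern one dataset, and the lower bounds apply to all estimators.

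Several of our tools are borrowed. The least-element argument in Lemma 1 follows the reasoning of Yates (1995) for power control. The aggregation step combines Gaussian sample splitting (Nemirovski 2000) with a continuous-time form of the progressive mixture rule (Yang 2000; Catoni 2004). Lemma 4 below is a version of the spike-prior argument (Donoho and Johnstone 1994). The count for commuting sources is due to Clarkson and Shor (1989).

## 6. Conclusion and Summary

Weighting the sources can improve embedding learning from the one-hot rate to the parametric rate. When the weights must be learned, the best bound remains attainable up to constant factors and an additive price. We found the sharp worst-case constant of that price in balanced Gaussian regression with small effective dimension, and its order in classification.

Two questions remain. For Laplacians with unrestricted conditioning and $D\ge3$, we have only placed the constant between $2\lfloor D/2\rfloor$ and $2(D-1)$. We have also not shown that the remainder in Corollary 2 is attainable against the actual risk of the best smoother.

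## Appendix: Proofs

### A.1. The Dictionary

**Proof of Lemma 1.** Let $w,w'\in\mathcal W_a$, and let $u$ be their coordinatewise minimum. Inversion reverses the semidefinite order, so $A_u\succeq A_w$ and $A_u\succeq A_{w'}$. If $u_d=w_d$, then
$$m_d(u)=w_d\operatorname{Tr}(Q^{(d)}A_u)\ge m_d(w)\ge a_d.$$
The case $u_d=w'_d$ is the same, so $u\in\mathcal W_a$. Since $\mathcal W_a$ is closed, $\sum_dw_d$ attains its minimum there. Closure under coordinatewise minima forces the minimizer to be a least element.

If $a_d=\lfloor m_d(w)\rfloor$, then $w\in\mathcal W_a$. Hence $w^a\le w$ and $A_{w^a}\succeq A_w$. Finally,
$$\operatorname{Tr}(A_{w^a}-A_w)=\sum_d\{m_d(w)-m_d(w^a)\}\le\sum_d\{m_d(w)-a_d\}<D.\qquad\square$$

**Proof of Lemma 2.** Let $\mathcal L$ consist of $N$ and the powers $1,2,4,\dots$ below $N$. Then $|\mathcal L|\le\log_2N+2$. Fix $w$ and put $\kappa=K(w)+1$. We first find $c\in[0,8]$ such that
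$$\operatorname{df}(cw)\in\mathcal L,\qquad K(cw)\le16\kappa.\tag{3}$$

Suppose $\operatorname{df}(w)\ge4\kappa$. Since $(1+\lambda)/(1+8\lambda)\le2/9$ for $\lambda\ge1$,
$$\operatorname{df}(8w)\le K(w)+\tfrac29\operatorname{df}(w)<\tfrac12\operatorname{df}(w).$$
By continuity, $\operatorname{df}(cw)\in\mathcal L$ for some $c\in[1,8]$, and $K(cw)\le K(w)$.

Suppose instead that $\operatorname{df}(w)<4\kappa$. The smallest element of $\mathcal L$ that is at least $\operatorname{df}(w)$ is at most $8\kappa$. As $\operatorname{df}(0)=N$, it equals $\operatorname{df}(cw)$ for some $c\in[0,1]$. Then $K(cw)\le2\operatorname{df}(cw)\le16\kappa$. This proves (3).

Put $a_d=\lfloor m_d(cw)\rfloor$. Let $V_a$ be the span of the eigenvectors of $Q_{w^a}$ with eigenvalue below $1/3$. By Lemma 1,
$$\operatorname{dist}^2(\theta,V_a)\le3\,\theta^\top Q_{w^a}\theta\le24\,\theta^\top Q_w\theta.$$
Let $E$ be the span of the eigenvectors of $Q_{cw}$ with eigenvalue at least one. A unit vector $x\in V_a\cap E$ satisfies $x^\top(A_{w^a}-A_{cw})x\ge3/4-1/2$. This matrix difference is positive semidefinite with trace below $D$, so $\dim(V_a\cap E)\le4D$. Therefore
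$$\dim V_a\le K(cw)+4D\le16K(w)+20D.$$

Let $\mathcal V$ contain all subspaces $V_a$ that arise in this way. If $\operatorname{df}(cw)=\ell$, then $\sum_da_d$ is one of the $D$ integers in $(N-\ell-D,N-\ell]$. At most $\binom{N+D-1}{D-1}$ vectors $a$ have any given such sum. Hence $|\mathcal V|\le M_{N,D}$. $\square$

### A.2. Two Gaussian Lemmas

**Lemma 3.** Given subspaces $V_1,\dots,V_M$ and $\tau\in(0,1)$, there is an estimator such that, for all $\theta$,
$$\mathbb E\|\hat\theta-\theta\|^2\le\min_j\Big\{\operatorname{dist}^2(\theta,V_j)+\frac{\dim V_j}{\tau}\Big\}+\frac{2\log M}{1-\tau}.$$

**Proof.** Draw an independent $\zeta\sim N(0,I)$, and set
$$z'=z+\sqrt{(1-\tau)/\tau}\,\zeta,\qquad z''=z-\sqrt{\tau/(1-\tau)}\,\zeta.$$
These vectors are independent, with mean $\theta$ and covariances $I/\tau$ and $\sigma^2I$, where $\sigma^2=1/(1-\tau)$. Let $v_j$ be the projection of $z'$ on $V_j$. Then $\mathbb E\|v_j-\theta\|^2=\operatorname{dist}^2(\theta,V_j)+\dim V_j/\tau$.

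Condition on $z'$. With an independent standard Brownian bridge $B^\circ$, put $Y_t=tz''+\sigma B_t^\circ$. Then $Y_t=t\theta+\sigma B_t$ for a standard Brownian motion $B$ on $[0,1]$. Define
$$L_j(t)=\exp\Big\{\frac{\langle v_j,Y_t\rangle-t\|v_j\|^2/2}{\sigma^2}\Big\},\qquad\bar L(t)=\frac1M\sum_jL_j(t),\qquad\mu_t=\frac{\sum_jL_j(t)v_j}{\sum_jL_j(t)}.$$
Itô's formula gives $\sigma^2\,d\log\bar L=\langle\mu_t,dY_t\rangle-\|\mu_t\|^2dt/2$. Since $\mu_t$ is bounded,
$$2\sigma^2\,\mathbb E\log\bar L(1)=\|\theta\|^2-\mathbb E\int_0^1\|\mu_t-\theta\|^2dt.$$
Since $\bar L\ge L_j/M$, the left side is at least $\|\theta\|^2-\|v_j-\theta\|^2-2\sigma^2\log M$ for every $j$. Take $\hat\theta=\int_0^1\mu_t\,dt$, apply Jensen's inequality, and average over $z'$. Taking the conditional expectation given $z$ removes the randomization without increasing the risk. $\square$

**Lemma 4.** Let $v_1,\dots,v_M$ be unit vectors with $|\langle v_i,v_j\rangle|\le\rho$ for $i\ne j$. Let $0<x<\sqrt{2\log M}$ and $b=\sqrt{2\log M}-x$. Under the uniform prior on $\{bv_j\}$, the Bayes risk is at least
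$$b^2(1-\rho-2e^{-x^2/2}).$$

**Proof.** Let $p_j$ be the posterior probabilities. The Bayes risk equals
$$b^2-b^2\,\mathbb E\Big\|\sum_jp_jv_j\Big\|^2\ge b^2\big(1-\rho-\mathbb E\max_jp_j\big).$$
Let $E_j$ be the event that $j$ is the posterior mode, with ties broken by index. Write $P_j=N(bv_j,I)$ and $P_0=N(0,I)$. Under $P_j$, the log likelihood ratio against $P_0$ is $N(b^2/2,b^2)$. Splitting according to whether it exceeds $b^2/2+bx=\log M-x^2/2$ gives
$$P_j(E_j)\le e^{-x^2/2}+Me^{-x^2/2}P_0(E_j).$$
The events $E_j$ are disjoint, so $\mathbb E\max_jp_j=M^{-1}\sum_jP_j(E_j)\le2e^{-x^2/2}$. $\square$

If $M\to\infty$ and $\rho\to0$, the choice $x=(\log M)^{1/4}$ gives Bayes risk at least $\{2-o(1)\}\log M$. We use this choice unless stated otherwise.

### A.3. Regression

**Proof of Theorem 1.** Apply Lemma 3 to the family in Lemma 2. $\square$

**Proof of Theorem 2.** For fixed $D$, $\log M_{N,D}=(D-1)\log N+O(\log\log N)$. Taking $\tau=(k/\log N)^{1/2}$ in (2) gives the upper bound. The lower bound has two steps.

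*Step 1: Many nearly orthogonal lines.* For $2\le d\le D$ and $1\le j\le N$, let $\gamma_{d,j}$ be independent standard Gaussian vectors in $\mathbf 1^\perp$. For a nonnegative integer vector $t$ with $\sum_dt_d\le N-2$, define
$$Z(t)=\{x\perp\mathbf 1:\ x_j=0\text{ for }j\le t_1,\ \ \langle\gamma_{d,j},x\rangle=0\text{ for }d\ge2,\ j\le t_d\}.$$
Almost surely, $\dim Z(t)=N-1-\sum_dt_d$ for all such $t$.

Put $q=\lceil\log^2N\rceil$. Let $T$ consist of the vectors $t$ for which $t_2,\dots,t_D$ are multiples of $q$ in $[0,(N-2)/D]$ and $t_1=N-2-\sum_{d\ge2}t_d$. Then $\log|T|=\{D-1-o(1)\}\log N$. For $t\in T$, we have $t_1\ge t_d$ for every $d$, and $Z(t)$ is a line. Let $v_t$ be a unit vector spanning it.

Take distinct $t,t'\in T$, ordered so that $t_1\le t'_1$. Let $s$ be their coordinatewise minimum and put $\ell=\sum_d(t_d-s_d)$. The entries of $t-t'$ are multiples of $q$ and sum to zero, so $\ell\ge q$. Both lines lie in $Z(s)$, which has dimension $\ell+1$.

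Because $t_1=s_1$, the line $Z(t)$ is cut out of $Z(s)$ by the $\ell$ vectors $\gamma_{d,j}$ with $d\ge2$ and $t'_d<j\le t_d$. None of them enters the definition of $Z(s)$ or $Z(t')$. Conditionally on all the other Gaussian vectors, $Z(t)$ is therefore a uniformly distributed line in $Z(s)$. The spherical cap bound gives
$$\mathbb P(|\langle v_t,v_{t'}\rangle|>\rho)\le2e^{-q\rho^2/2}.$$
Take $\rho=(\log N)^{-1/4}$. A union bound over at most $N^{2D}$ pairs shows that, for large $N$, some realization has all these inner products at most $\rho$ in absolute value. Fix such a realization.

*Step 2: Sources that select each line.* Put $\gamma_{1,j}=0$. Choose $h>0$ so small that every $p_{d,j}=\mathbf 1/N+h\gamma_{d,j}$ is a probability vector. For $\epsilon\in(0,1)$, let the $j$th row of $W^{(d)}$ be $(1-\epsilon^j)e_j+\epsilon^jp_{d,j}$, where $e_j$ is the $j$th coordinate vector. These matrices are nonnegative with unit row sums, and
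$$Q^{(d)}=\sum_{j=1}^N\epsilon^{2j}r_{d,j}r_{d,j}^\top,\qquad r_{d,j}=e_j-p_{d,j}.$$

For $t\in T$, take $w_d=\epsilon^{-2t_d-1}$. The coefficient of $r_{d,j}r_{d,j}^\top$ in $Q_w$ is at least $1/\epsilon$ if $j\le t_d$, and at most $\epsilon$ otherwise. Every $r_{d,j}$ is orthogonal to $\mathbf 1$, and for $x\perp\mathbf 1$,
$$\langle r_{d,j},x\rangle=x_j-h\langle\gamma_{d,j},x\rangle.$$
Since $t_d\le t_1$, the common null space of the vectors $r_{d,j}$ with $j\le t_d$ is $\operatorname{span}(\mathbf 1,v_t)$. As $\epsilon\to0$, it follows that the third smallest eigenvalue of $Q_w$ tends to infinity and that $v_t^\top Q_wv_t\to0$.

The set $T$ is finite, so one small $\epsilon$ places all the vectors $bv_t$ of Lemma 4 in $\Theta(\mathbf Q,2)\subseteq\Theta(\mathbf Q,k)$. That lemma gives $R(\mathbf Q,k)\ge\{2-o(1)\}\log|T|$. $\square$

**Proof of Theorem 3.** *Upper bound.* Commuting sources have a common orthonormal eigenbasis. Let $a_i\in\mathbb R^D$ list their eigenvalues on the $i$th basis vector. The eigenvalues of $Q_w$ below one are indexed by $I(w)=\{i:\langle w,a_i\rangle<1\}$.

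Clarkson and Shor (1989) show that, for $N$ points in general position in $\mathbb R^D$, the number of subsets of size at most $k$ cut off by a halfspace is $O_D(N^{\lfloor D/2\rfloor}k^{\lceil D/2\rceil})$. General position is no restriction here. Each of the finitely many sets $I(w)$ can be strictly separated from its complement, so all of them survive a small perturbation of the points.

Apply Lemma 3 to the coordinate subspaces indexed by the sets $I(w)$ of size at most $k$. Every $\theta\in\Theta(\mathbf Q,k)$ is within squared distance $k$ of one of them. The choice $\tau=(k/\log N)^{1/2}$ gives the bound.

*Lower bound.* Put $H=\lfloor D/2\rfloor$. Set aside one item $o$, and divide the rest into $H$ blocks, each of size at least $m=\lfloor(N-1)/H\rfloor$. If $s$ is the $i$th item of block $h$, put
$$a_{2h-1,s}=\epsilon^{2i},\qquad a_{2h,s}=\epsilon^{-2i},$$
and let all other $a_{d,s}$ be zero. Consider either the commuting forms $\sum_sa_{d,s}x_s^2$ or the Laplacian forms $\sum_sa_{d,s}(x_s-x_o)^2$. They agree on $\{x_o=0\}$.

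Select an index $i_h\le m$ in each block. Take $w_{2h-1}=\epsilon^{1-2i_h}$ and $w_{2h}=\epsilon^{1+2i_h}$. The coefficient $\sum_dw_da_{d,s}$ equals $2\epsilon$ at the selected items and is at least $1/\epsilon$ at all other items of the blocks. By the min–max principle, $K(w)\le H+1\le k$.

Let $\theta$ equal $b$ at the selected items and zero elsewhere, where $b$ is as in Lemma 4 with $M=m$. Then $\theta^\top Q_w\theta=2\epsilon Hb^2\le k$ for small $\epsilon$. Choose the $i_h$ independently and uniformly. The Bayes risks of the blocks add, so Lemma 4 with $\rho=0$ gives
$$R(\mathbf Q,k)\ge H\big(\sqrt{2\log m}-x\big)^2\big(1-2e^{-x^2/2}\big).\tag{4}$$
This is $\{2H-o(1)\}\log N$. $\square$

**Proof of Theorem 4.** *Upper bound.* Rescaling a source does not change $\Theta(\mathbf Q,k)$. We may thus assume that all nonzero eigenvalues lie in $[1,N^\alpha]$. Let $K(w)\le k<N$, so that $\bar w=\max_dw_d>0$. Put $u_d=0$ if $w_d/\bar w<N^{-\alpha}$. Otherwise, obtain $u_d$ by rounding $w_d/\bar w$ down to a power of two. At least one $u_d$ equals one, so there are at most $D(\alpha\log_2N+3)^{D-1}$ vectors $u$.

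Each discarded term $(w_d/\bar w)Q^{(d)}$ is dominated by the projection on $\mathbf 1^\perp$, and hence by $Q_u$. Therefore
$$\bar wQ_u\preceq Q_w\preceq(D+1)\bar wQ_u.$$
In particular, the $(k+1)$th smallest eigenvalue of $\bar wQ_u$ is at least $1/(D+1)$. If $V_u$ is spanned by $k$ bottom eigenvectors of $Q_u$, then $\operatorname{dist}^2(\theta,V_u)\le(D+1)\theta^\top Q_w\theta$. Apply Lemma 3 with $\tau=(k/\log\log N)^{1/2}$.

*Lower bound.* Put
$$\epsilon=\frac1{\log N},\qquad\Lambda=\Big\lfloor\frac{(\alpha-1)\log N}{2D\log\log N}\Big\rfloor.$$
Each source is a star with center $o$. Index $\Lambda^{D-1}$ of the leaves by the vectors $i$ with $i_1,\dots,i_{D-1}\in\{0,\dots,\Lambda-1\}$ and $i_D=-\sum_{d<D}i_d$. In source $d$, leaf $i$ has edge weight $\epsilon^{-2i_d}$, and every unindexed leaf has edge weight $\epsilon^{-2\Lambda}$. The unweighted star has nonzero eigenvalues $1$ and $N$. Each source therefore has condition number at most $N\epsilon^{-2D\Lambda}\le N^\alpha$.

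Given an indexed leaf $i$, take $w_d=\epsilon^{1+2i_d}$. The combined edge weight of this leaf is $D\epsilon$. Any other indexed leaf $i'$ has $i'_d>i_d$ for some $d$, so its combined weight is at least $1/\epsilon$. The same bound holds for unindexed leaves. Thus $K(w)\le2$.

Take $b$ from Lemma 4 with $M=\Lambda^{D-1}$, so that $b^2=O(\log\log N)$. The vector $be_i$ has energy $D\epsilon b^2\to0$, and hence belongs to $\Theta(\mathbf Q,k)$ for large $N$. Lemma 4 gives risk at least $\{2(D-1)-o(1)\}\log\Lambda$, and $\log\Lambda\sim\log\log N$. $\square$

**Proof of Corollary 1.** For $2\le D\le N$, we have $\log M_{N,D}\lesssim D\log(eN/D)$. The upper bound follows from (2) with $\tau=1/2$.

For the lower bound, let one source be the Laplacian of a graph with $k$ components. Giving it a large weight, and the other sources weight zero, shows that $\Theta(\mathbf Q,k)$ contains a $k$-dimensional subspace. The risk is then at least $k$. Next, the Laplacian construction for (4) requires only $H+1\le k\le N$. If $m\ge20$, taking $x=2$ there gives a constant multiple of $D\log(eN/D)$. If $m<20$, then $N/D$ is bounded and $D\log(eN/D)\lesssim k$. $\square$

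**Proof of Corollary 2.** Use the sources from the proof of Theorem 2. For $\theta=bv_t$ and the corresponding weights,
$$\mathbb E\|A_wz-\theta\|^2=\|(I-A_w)\theta\|^2+\operatorname{Tr}A_w^2\le\theta^\top Q_w\theta+\operatorname{Tr}A_w\le3$$
once $\epsilon$ is small enough. Subtract $3L$ from the Bayes risk bound. $\square$

### A.4. Classification

**Proof of Theorem 5(a).** We use the following standard consequence of Massart and Nédélec (2006, Theorem 2). If $|2\eta-1|\ge\delta$, then the minimizer of the empirical misclassification error over a class $\mathcal H$, based on $n\ge2$ observations, has expected regret at most
$$c\Big\{\inf_{f\in\mathcal H}e(f)+\frac{\Delta}{n\delta}\Big\}.\tag{5}$$
Here $c$ is absolute. One may take $\Delta=1+\log|\mathcal H|$, or $\Delta=v\log n$ if $\mathcal H$ has VC dimension at most $v$, where $v\ge1$.

Apply Lemma 2 to the matrices $\Pi^{-1/2}Q^{(d)}\Pi^{-1/2}$, and multiply the resulting subspaces by $\Pi^{-1/2}$. One of these spaces has dimension at most $16k+20D$ and contains a function $\bar g$ with
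$$\sum_s\pi(s)\{g(s)-\bar g(s)\}^2\le24k/n.$$
Wherever $\operatorname{sign}\bar g$ differs from the Bayes rule, $|g-\bar g|\ge1$. Hence $e(\operatorname{sign}\bar g)\le24k/n$.

For each space $V$, minimize the empirical error over $\{\operatorname{sign}f:f\in V\}$ on the first half of the sample. This class has VC dimension at most $\dim V$. Then select among the resulting classifiers by their errors on the second half. Two applications of (5), with $\log M_{N,D}\lesssim D\log(N/D)$, prove the first claim. If $w$ is known, use the single space given by the eigenvalues below one. $\square$

**Proof of Theorem 5(b).** Put $H=\lfloor D/2\rfloor$ and $\ell=\lfloor\log_4(N/D)\rfloor\ge1$. List $\{-1,1\}^\ell$ as $\sigma^1,\dots,\sigma^{2^\ell}$. Use the following vertices:

- two hubs, $o_1$ and $o_{-1}$;
- terminals $(h,i)$, for $h\le H$ and $i\le\ell$;
- relays $(h,i,j)$, for $h\le H$, $i\le\ell$ and $j\le2^\ell$.

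Their number is $2+H\ell(2^\ell+1)\le2+H4^\ell\le N$. In graph $2h-1$, join relay $(h,i,j)$ to terminal $(h,i)$ with weight $\epsilon^{2j}$. In graph $2h$, join the same relay to the hub $o_{\sigma_i^j}$ with weight $\epsilon^{-2j}$. Join any leftover vertices to $o_1$ in graph 1 with weight one.

Give each terminal probability $q=1/\{2\max(n,H\ell)\}$. Spread probability $1/(4n)$ evenly over the relays, and the remainder evenly over the hubs and leftover vertices.

For any $(j_1,\dots,j_H)$, take $w_{2h-1}=\epsilon^{-2j_h-1}$ and $w_{2h}=\epsilon^{2j_h-1}$. Every edge then has weight at least $1/\epsilon$ or at most $\epsilon$. Call the former edges strong. Relay $(h,i,j)$ has a strong edge to its terminal exactly when $j\le j_h$, and to its hub exactly when $j\ge j_h$. The edges of leftover vertices are strong. The strong edges therefore form two components, one for each hub, and terminal $(h,i)$ lies with $o_{\sigma_i^{j_h}}$.

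Let $g=\pm1$ on the component of $o_{\pm1}$, and let $Y=g(S)$. As $\epsilon\to0$, we have $g^\top Q_wg\to0$, and eventually $K_\pi(w)\le2$. One small $\epsilon$ thus ensures Assumption B with $k=2$ and $\delta=1$ for all choices of $(j_1,\dots,j_H)$.

Choose the $j_h$ independently and uniformly. The terminal labels are then independent fair signs, while the labels of the hubs and leftover vertices are fixed. With probability at least $1-nq-1/4\ge1/4$, the sample contains neither a given terminal nor any relay. On that event, every classifier errs at that terminal with conditional probability $1/2$. The average regret is at least
$$\frac{H\ell q}{8}=\frac1{16}\min\Big\{1,\frac{H\ell}{n}\Big\}.$$
Since $H\ell\gtrsim D\log(N/D)$, the claim follows. $\square$
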